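\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref,mathabx,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\fcham}{\mathcal{C}}
\newcommand{\Proj}{\mathcal{P}}

\title{Symmetric Constraints that Become\\ Convex after Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sorting the absolute values of the coordinates turns the sparsity constraint into a convex set. Eberhard and Roshchina used this to reduce sparse projection to a single convex problem. We determine how far the observation extends to other constraints invariant under signed permutations. For the union of all signed permutations of a $d$-dimensional subspace we prove a lower bound on the number of convex pieces left after sorting, and show that it is attained for all values of its parameters. If $d\ge2$ and the subspace has no summand spanned by a $\{0,\pm1\}$-vector on coordinates of its own, the bound is $2^d-\binom{d+1}{\lfloor (d+1)/2\rfloor}$. We deduce that the only invariant real algebraic sets of dimension at least three that become convex after sorting are the sparsity constraints, with every entry repeated a fixed number of times up to sign.
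\end{abstract}

\section{Introduction}

An optimisation problem that is invariant under a finite reflection group can be solved inside one chamber of the group. This principle rests on the rearrangement inequality of Eaton and Perlman \cite{EatonPerlman}, and was developed into a tool of convex analysis by Lewis \cite{Lewis}. Eberhard and Roshchina \cite{ER} applied it to projections onto nonconvex sets, and found that it does particularly well on the set $C_s$ of vectors with at most $s$ nonzero entries. Although $C_s$ consists of $\binom ns$ subspaces, it meets the fundamental chamber of the group of signed permutations in a convex set \cite[Lemma~9]{ER}. For any invariant closed convex set $B$, projection onto $C_s\cap B$ therefore amounts to a sort and one convex projection \cite[Lemma~11]{ER}. This gives a geometric explanation of a result of Beck and Hallak \cite{BeckHallak}.

Since sparsity is only one of the unions of subspaces used in signal recovery \cite{BlumensathDavies}, it is natural to ask what else could take the place of $C_s$, perhaps at the cost of several convex projections. The relevant quantity is the least number $\nu(C)$ of convex sets whose union is the part of $C$ inside the chamber. We find its exact minimum when $C$ is the orbit of a subspace of given dimension $d$ with a given number of free coordinates, or free blocks of tied coordinates. For $d\ge4$ it turns out that $\nu(C)$ is either one or at least $d$. For $d\ge 2$ and no free blocks the best subspace is the hyperplane $x_1+\dots+x_{d+1}=0$, which already leaves $(1-o(1))2^d$ pieces. We also list all invariant real algebraic sets with $\nu(C)=1$.

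Later work on sparse symmetric sets, such as \cite{Lu,Vazelhes,Kimiaei}, improves the algorithms or widens the class of sets $B$, while keeping the constraint $C_s$. In the negative direction, Tillmann, Gribonval and Pfetsch \cite{Tillmann} proved that projection onto a cosparse set is NP-hard. That is a statement about the worst input, whereas our bound applies to each individual subspace. Our argument counts the orders in which a moving hyperplane can meet the points of a finite set. These orders, or sweeps, have been studied by Goodman and Pollack \cite{GoodmanPollack}, Edelman \cite{Edelman}, and Padrol and Philippe \cite{PadrolPhilippe}, and Ungar \cite{Ungar} found their minimum number in the plane. We need the number of sweeps up to symmetry, and are not aware of an earlier lower bound for it in higher dimensions. The closest result in spirit is Matteo's theorem that convex polytopes with exactly two orbits of flags exist only in dimensions two and three \cite{Matteo}. We borrow the standard induction by contraction from matroid theory, together with Brylawski's parallel connections \cite{Brylawski}. The extremal case is handled by the Sylvester--Gallai theorem and classical facts on equiangular lines \cite{LemmensSeidel}.

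Section~\ref{sec:config} translates the problem into the language of point configurations. The lower bound is proved in Section~\ref{sec:pieces}, and the classification of algebraic sets in Section~\ref{sec:algebraic}. In Section~\ref{sec:projections} we return to projections.

In all that follows $G$ is the group of signed permutations of $\R^n$, denoted by $\mathbf P_2$ in \cite{ER}, and `invariant' means invariant under $G$. We write
\[
\fcham=\{x\in\R^n\mid x_1\ge\dots\ge x_n\ge0\},\qquad \widecheck x=|x|^\downarrow,\qquad \orbit(L)=\bigcup_{g\in G}gL .
\]
The reflection in the hyperplane $u^\perp$ is $h_u$. Subspaces are linear unless stated otherwise.

\section{Subspaces and point configurations}\label{sec:config}

The coordinates of $\R^n$ restrict to linear functions on a subspace, and sorting compares the values of these functions and their negatives. It is convenient to treat the functions as points.

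\begin{definition}
A {\em configuration} of rank $d\ge1$ is a finite multiset $P=-P$ of nonzero vectors in a $d$-dimensional Euclidean space $V$ such that, for some $\lambda>0$,
\begin{equation}\label{eq:frame}
\sum_{p\in P}\langle p,x\rangle p=\lambda x\qquad\forall x\in V.
\end{equation}
The lines $\R p$, $p\in P$, are its {\em axes}. Its {\em cells} are the regions into which $V$ is cut by the hyperplanes $(p-q)^\perp$, where $p\ne q$ are points of $P$.
\end{definition}

A cell is an open convex cone on which the values $\langle p,x\rangle$ come in a fixed strict order. Let $\kappa(P)$ be the number of cells, and let $\Gamma(P)$ be the finite group of orthogonal maps that preserve the multiset $P$. A symmetry that fixes a cell fixes every point of $P$, so $\Gamma(P)$ acts freely on the cells and the number of orbits is
\[
\nu(P):=\kappa(P)/|\Gamma(P)|.
\]

For a nonzero subspace $L\subset\R^n$ let $P_L$ consist of the nonzero orthogonal projections of $\pm e_1,\dots,\pm e_n$ onto $L$. This is a configuration with $\lambda=2$. The next lemma reconciles our two uses of the letter $\nu$.

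\begin{lemma}\label{lem:dictionary}
Let $C=\orbit(L)$. Then $C\cap\fcham$ is a union of $\nu(P_L)$ polyhedral cones, and one can choose a point in each cone so that no midpoint of two chosen points lies in $C$. In particular, $\nu(C)=\nu(P_L)$.
\end{lemma}
\begin{proof}
Given a cell $D$, list the points $p_1,p_2,\dots$ of $P_L$ that are positive on $D$ in decreasing order of their values, with multiplicities, and put
\[
T_Dx=(\langle p_1,x\rangle,\langle p_2,x\rangle,\dots,0,\dots,0)\in\R^n,\qquad x\in L.
\]
The map $T_D$ is the restriction of an element of $G$, and $T_Dx=\widecheck x$ on the closure $\overline D$. Hence $C\cap\fcham$ is the union of the cones $T_D\overline D$, and cells in the same orbit give the same cone. Conversely, if $T_DL=T_{D'}L$, then the isometry $T_{D'}^{-1}T_D$ of $L$ takes the list of $D$ to the list of $D'$, so the two cells are in the same orbit. We thus obtain $\nu(P_L)$ cones $K_j$ whose spans $L_j$ are distinct images of $L$.

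For $i\ne j$ we have $\dim(L_i+L_j)>\dim L$. Each condition $y_i+y_j\in gL$, $g\in G$, therefore defines a proper subspace of $\prod_jL_j$, and these finitely many subspaces do not cover $\prod_jK_j$. This gives the required points. A convex subset of $C$ contains at most one of them.
\end{proof}

For a proper subspace $F\subset V$ the {\em contraction} $P/F$ consists of the nonzero projections of the points of $P$ onto $F^\perp$. It is again a configuration, and we write $P/p$ for $P/\R p$. The stabiliser $\Gamma_p$ of a point $p$ in $\Gamma=\Gamma(P)$ acts faithfully on $p^\perp$, so we regard it as a subgroup of $\Gamma(P/p)$. Its index is denoted by $i(p)$.

\begin{lemma}\label{lem:contraction}
Let $P$ have rank at least two. Then $\kappa(P)\ge\sum\kappa(P/p)$, with one term for each ray $\R_+p$, $p\in P$. Consequently
\begin{equation}\label{eq:contraction}
\nu(P)\ge\sum\frac{\kappa(P/p)}{|\Gamma_p|}=\sum i(p)\,\nu(P/p),
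\end{equation}
with one term for each $\Gamma$-orbit of axes. If $h_p\notin\Gamma$, then $i(p)\ge2$, and equality means that $\Gamma(P/p)=\pm\Gamma_p$.
\end{lemma}
\begin{proof}
Take a ray $\R_+p$ and a point $y$ in a cell $E$ of $P/p$. The points of $P$ that vanish at $y$ are exactly those on $\R p$. Choose $x$ close to $y$, in a cell of $P$, with $\langle p,x\rangle>0$. The least positive value at $x$ is taken on the ray $\R_+p$, and points with distinct projections onto $p^\perp$ are ordered at $x$ as they are at $y$. Hence the cell of $x$ determines both the ray and $E$, which proves the first inequality.

The orbit of the ray has $|\Gamma|/|\Gamma_p|$ elements, and orbits of rays correspond to orbits of axes because $-I\in\Gamma$. Division by $|\Gamma|$ gives \eqref{eq:contraction}. Finally, $\Gamma(P/p)$ contains the map $-I$ of $p^\perp$, and this map belongs to $\Gamma_p$ if and only if $-h_p\in\Gamma$.
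\end{proof}

We now describe the extremal example. Put $a_1=1$ and
\[
a_r=2^r-\binom{r+1}{\lfloor (r+1)/2\rfloor}\qquad(r\ge2),
\]
so that the sequence begins $1,1,2,6,12,29,58,130$. Let
\[
Z_r=\{x\in\R^{r+1}\mid x_1+\dots+x_{r+1}=0\}.
\]

\begin{lemma}\label{lem:zerosum}
For $r\ge2$ we have $\nu(P_{Z_r})=a_r$.
\end{lemma}
\begin{proof}
The configuration consists of the vertices of a regular simplex and their negatives. The only linear dependence among the vertices is that their sum vanishes, so the symmetries are the permutations of the vertices and their negatives. There are $2(r+1)!$ of them.

A cell is specified by an order of the absolute values of the coordinates and by signs $\varepsilon_1,\dots,\varepsilon_{r+1}$ such that $\sum\varepsilon_jt_j=0$ has a solution with $t_1>\dots>t_{r+1}>0$. With $t_{r+2}=0$ the equation reads
\[
\sum_j(\varepsilon_1+\dots+\varepsilon_j)(t_j-t_{j+1})=0,
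\]
so it is solvable exactly when the partial sums take both positive and negative values. By the ballot theorem, $\binom{r+1}{\lfloor(r+1)/2\rfloor}$ sign sequences have nonnegative partial sums, and as many have nonpositive ones. Hence there are $2a_r(r+1)!$ cells.
\end{proof}

\begin{lemma}\label{lem:numbers}
We have $a_r=2a_{r-1}$ for odd $r\ge3$, and $2^{r-2}\le a_r<2^r$ for all $r$. Moreover,
\[
a_{s+1}\le3a_s\ \ (s\ge1),\qquad a_{s+2}\le6a_s\ \ (s\ge2),\qquad a_{s+e}\le8a_sa_e\ \ (s\ge e\ge3).
\]
\end{lemma}
\begin{proof}
For $r\ge3$ the difference $a_r-2a_{r-1}$ is zero if $r$ is odd, and is $\binom{2m}m/(m+1)$ if $r=2m$. For $m\ge3$ we have $\binom{2m}m\le\frac5{16}4^m$, so the difference is at most $\frac5{64}4^m$, while $a_{2m-1}\ge\frac3{16}4^m$. Thus $a_r/a_{r-1}$ is $2$ for odd $r\ge3$, is $3$ for $r=4$, and lies between $2$ and $5/2$ for even $r\ge6$. This proves everything except the last inequality. It also gives $a_{s+3}\le15a_s$ for $s\ge 3$, which is the case $e=3$. For $e\ge4$ use $a_{s+e}<2^{s+e}$ and the bound $a_r\ge\frac38\,2^r$, valid for $r\ge4$.
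\end{proof}

\section{Convex pieces of a symmetric union of subspaces}\label{sec:pieces}

In this section we show that the example of Lemma~\ref{lem:zerosum} cannot be beaten, once the coordinates that behave as in the sparsity constraint have been set aside.

\begin{definition}
A {\em block} of size $b$ of a subspace $L\subset\R^n$ is a set $S$ of $b$ coordinates for which there is a vector $v\in L$, equal to $\pm1$ on $S$ and to zero elsewhere, such that every vector of $L$ is proportional to $v$ on $S$.
\end{definition}

For instance, $C_s$ is the orbit of an $s$-dimensional subspace with $s$ blocks of size one.

\begin{theorem}\label{thm:main}
Let $L\subset\R^n$ be a subspace of dimension $d\ge1$ with $k_b$ blocks of size $b$ for each $b$, and let $r=d-\sum_bk_b$. If $r=0$, then $\nu(\orbit(L))=d!/\prod_bk_b!$. If $r\ge1$, then
\begin{equation}\label{eq:main}
\nu(\orbit(L))\ \ge\ \frac{(d+1)!}{(r+1)!\,\prod_bk_b!}\;a_r .
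\end{equation}
For every choice of $r\ge1$ and of the $k_b$, and every $n\ge r+1+\sum_bbk_b$, some subspace of $\R^n$ attains equality in \eqref{eq:main}.
\end{theorem}

The proof first treats the subspaces that do not split, and then assembles the general case. Call a spanning subset of a space $V$ {\em decomposable} if it lies in $U_1\cup U_2$, where $V=U_1\oplus U_2$ and $U_1,U_2\ne0$. For a configuration such a sum is necessarily orthogonal, since \eqref{eq:frame} gives $U_2^\perp\subset U_1$. Every configuration is therefore an orthogonal union of indecomposable {\em components}, namely the connected components of the graph that joins nonorthogonal points. The blocks of size $b$ of $L$ correspond to the components of $P_L$ that consist of a single pair $\pm p$ of multiplicity $b$. We call such components blocks as well.

\subsection{Indecomposable configurations}

\begin{proposition}\label{prop:indecomposable}
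An indecomposable configuration $P$ of rank $d\ge2$ satisfies $\nu(P)\ge a_d$.
\end{proposition}

We would like to apply \eqref{eq:contraction} and gain a factor of three with each increase of the rank. There are three obstacles: a contraction may be decomposable, all the reflections $h_p$ may be symmetries, or the gain may be only two. Each has a lemma of its own. We write $\Gamma=\Gamma(P)$, and call $p\in P$ a {\em cut point} if $P/p$ is decomposable.

\begin{lemma}\label{lem:cut}
If an indecomposable configuration $P$ of rank $d\ge3$ has a cut point, then $\nu(P)\ge2^d-1$.
\end{lemma}
\begin{proof}
A cut point $p$ gives an orthogonal decomposition $p^\perp=U_1\oplus U_2$ with $U_1,U_2\ne0$ and $P\subset V_1\cup V_2$, where $V_j=\R p\oplus U_j$. We call $(p,V_1,V_2)$ a splitting. Every splitting has the following two properties.
\begin{itemize}
\item[(a)] The set $P\cap V_j$ spans $V_j$ and is indecomposable. Indeed, a decomposition $V_2=A\oplus A'$ with $p\in A$ would give the decomposition $(V_1+A)\oplus A'$ of $P$.
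\item[(b)] Each $V_j$ contains a point of $P$ that is neither parallel nor orthogonal to $p$. If $V_1$ did not, then $P$ would lie in $U_1\cup V_2$.
\end{itemize}
Fix a splitting with $\dim V_1\ge\dim V_2$. We use induction on $d$.

Let $d=3$. By (a), each of the planes $V_1,V_2$ contains at least three axes. If $u\in P\setminus\R p$, then one of these planes projects isomorphically onto $u^\perp$. So $P/u$ has at least three axes, $u$ is not a cut point, and $\kappa(P/u)\ge12$ by Lemma~\ref{lem:contraction}. It follows that $\Gamma$ preserves the line $\R p$. If $u$ is chosen as in (b), then $\Gamma_u$ fixes both $u$ and $p$, and so $|\Gamma_u|\le2$. The terms of $u$ and $p$ in \eqref{eq:contraction} give $\nu(P)\ge6+1$.

Let $d\ge4$, so that $\dim V_1\ge3$. Among the splittings $(p',V_1',V_2')$ with $V_2'\supset V_2$ choose one with $V_2'$ of the largest dimension. No point $q\in P\setminus V_2'$ is a cut point. For if $(q,W_1,W_2)$ were a splitting, the subspaces $W_1\cap V_2'$ and $W_2\cap V_2'$ would meet only at the origin and would cover $P\cap V_2'$. By (a) one of the $W_j$ would contain $V_2'$, as well as $q$, contrary to maximality.

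Choose $u\in V_1'$ and $w\in V_2'$ as in (b) for this splitting. Then $u$ is not a cut point, and $\langle u,w\rangle\ne0$. The vector $h_uw$ is the sum of $w$ and a nonzero multiple of $u$, so it lies outside $V_1'\cup V_2'$. Hence $h_u\notin\Gamma$ and $i(u)\ge2$. Since $u\in V_1\setminus\R p$ and $\dim V_1\ge3$, the image of $p$ is a cut point of the indecomposable configuration $P/u$. The terms of $u$ and $p$ in \eqref{eq:contraction} now give $\nu(P)\ge2(2^{d-1}-1)+1$.
\end{proof}

\begin{lemma}\label{lem:roots}
Let $P$ be indecomposable of rank $d\ge3$. If $h_p\in\Gamma$ for every $p\in P$, then $\nu(P)\ge3a_{d-1}$.
\end{lemma}
\begin{proof}
The unit vectors on the axes form an irreducible root system. Its reflection group $W\subset\Gamma$ acts simply transitively on the chambers, so $|\Gamma|=|W||A|$, where $A$ is the stabiliser of a chamber in $\Gamma$. The group $A$ acts faithfully on the Coxeter graph. By the classification of these graphs \cite[Chapter~2]{Humphreys} we have $|A|\le2$, except in type $D_4$, where $|A|\le6$.

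Choose a point of $P$ on the ray of each simple root. These points form a basis, so their values occur in all $d!$ orders inside the chamber. Outside type $D_4$ we obtain $\nu(P)\ge d!/2$. This is at least $3a_{d-1}$ by inspection for $d=3,4$, and is at least $3\cdot2^{d-1}$ for $d\ge5$.

In type $D_4$ the $W$-orbit of any point of $P$ is a scaled copy of the root system. Give the three outer simple roots the values $1,3,9$ in any order, and give the central one the value $z>0$. There are roots with values $z$, $z+1$ and $z+3$, so the order of the roots changes at $z=1,2,3,6,8,9$. Hence each chamber contains at least $6\cdot7$ cells, and $\nu(P)\ge7>3a_3$.
\end{proof}

Call an indecomposable configuration of rank at least three {\em critical} if it has no cut points, $\Gamma$ is transitive on its axes, and for every $p\in P$ we have $h_p\notin\Gamma$ and $\Gamma(P/p)=\pm\Gamma_p$.

The next proof uses three known results. The Sylvester--Gallai theorem \cite{BorweinMoser} says that if finitely many lines through the origin are not coplanar, then some plane contains exactly two of them. Gerzon's bound \cite{LemmensSeidel} says that $\R^d$ contains at most $d(d+1)/2$ equiangular lines. Lastly, up to isometry there is only one system of $16$ equiangular lines in $\R^6$ with angle $\arccos\frac13$. This is the uniqueness of the strongly regular graph with parameters $(15,6,1,3)$, see \cite[Chapters~10 and~11]{GodsilRoyle}.

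\begin{lemma}\label{lem:critical}
Let $P$ have even rank $d\ge4$. If $P$ and its contractions $P/p$ are critical, then $\nu(P)\ge a_d$.
\end{lemma}
\begin{proof}
The group $\Gamma(P/p)=\pm\Gamma_p$ is transitive on the axes of $P/p$. Hence $\Gamma$ is transitive on the pairs formed by an axis and a plane that contains it and another axis. By the Sylvester--Gallai theorem every such plane contains exactly two axes. So $\Gamma$ is doubly transitive on the axes.

Let there be $N$ axes, and let $X$ be the set of the $2N$ unit vectors on them. Nonparallel vectors of $X$ have inner product $\pm\alpha$ for a fixed $\alpha$, and $0<\alpha<1$ since $P$ is indecomposable. All axes carry congruent parts of $P$, so $X$ also satisfies \eqref{eq:frame}. Taking the trace, and then testing on a vector of $X$, we get
\begin{equation}\label{eq:welch}
1+(N-1)\alpha^2=N/d .
\end{equation}
A scaled copy of $X$ lies in $P$, and $\Gamma\subset\Gamma(X)$. Therefore $\nu(P)\ge\nu(X)$.

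Let $p,q\in X$ span a plane $F$. By applying the definition of a critical configuration twice, we see that every symmetry of $P/F$ is the restriction of an element of $\Gamma$ that preserves $\R p$ and $F$. Such an element also preserves $\R q$. Take $\gamma\in\Gamma$ that interchanges $\R p$ and $\R q$. After composing it with one of these elements we may assume that it is the identity on $F^\perp$. Choose the sign of $q$ so that $\gamma p=q$. Then $\gamma q=\pm p$, and the sign is positive because $\langle p,q\rangle\ne0$. Thus $\gamma=h_{p-q}$.

Suppose that the other $N-2$ axes are all orthogonal to $p-q$. By double transitivity any $N-2$ axes then lie in a hyperplane, so $N\le d+1$. As $P$ is indecomposable, $N=d+1$, and $\alpha=1/d$ by \eqref{eq:welch}. By transitivity the coefficients of the unique linear dependence among the axes have equal absolute values. So $X=\{\pm u_0,\dots,\pm u_d\}$ with $\sum u_j=0$, which forces $\langle u_j,u_l\rangle=-1/d$ for $j\ne l$. Lemma~\ref{lem:zerosum} gives $\nu(X)=a_d$.

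Otherwise some $w\in X\setminus F$ has $\langle w,p-q\rangle=\pm2\alpha$. Then $\gamma w\ne\pm w$, and
\[
\pm\alpha=\langle w,\gamma w\rangle=1-\frac{4\alpha^2}{1-\langle p,q\rangle}.
\]
Hence $4\alpha^2$ is one of $(1-\alpha)^2$, $1-\alpha^2$ and $(1+\alpha)^2$, so that $\alpha^2=1/9$ or $\alpha^2=1/5$. By \eqref{eq:welch}, $N=8d/(9-d)$ or $N=4d/(5-d)$ respectively. For even $d\ge4$ the possible pairs $(d,N)$ are $(6,16)$, $(8,64)$ and $(4,16)$, and Gerzon's bound excludes the last two.

By uniqueness, $X$ is now a scaled copy of the set of vectors in $\{\pm1\}^6$ with an even number of minus signs. This is the six-dimensional demicube. Its symmetry group is the reflection group of type $D_6$, so $\nu(X)$ is the number of cells in the chamber $x_1>\dots>x_5>|x_6|$. Put $x_6=0$. The values to be ordered are then all the sums $\pm x_1\pm\dots\pm x_5$. For generic fixed $x_3,x_4,x_5$, the order changes as $x_2$ passes each of the four numbers $x_3+\varepsilon_4x_4+\varepsilon_5x_5$, $\varepsilon_j\in\{0,\pm1\}$, that exceed $x_3$. For generic fixed $x_2,\dots,x_5$ it changes in the same way at thirteen values of $x_1$. Hence $\nu(X)\ge5\cdot14>29=a_6$.
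\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indecomposable}]
We use induction on $d$. There is nothing to prove for $d=2$. Let $d\ge3$. We claim that
\begin{equation}\label{eq:noncritical}
\nu(P)\ge\min\{2^d-1,\,3a_{d-1}\}\qquad\text{if $P$ is not critical.}
\end{equation}
By Lemmas~\ref{lem:cut} and~\ref{lem:roots} we may assume that $P$ has no cut points and that $h_p\notin\Gamma$ for some $p\in P$. Every contraction in \eqref{eq:contraction} then has $\nu\ge a_{d-1}$, and $i(p)\ge2$. Since $P$ is not critical, either $i(p)\ge3$ or there is a second orbit of axes. This proves \eqref{eq:noncritical}, whose right hand side is at least $a_d$ by Lemma~\ref{lem:numbers}.

Now let $P$ be critical. Its contractions $P/p$ are indecomposable and congruent to one another, and $\nu(P)\ge2\nu(P/p)$. If $d$ is odd, this is at least $2a_{d-1}=a_d$. If $d$ is even and $P/p$ is not critical, then \eqref{eq:noncritical} in rank $d-1$ gives $\nu(P)\ge\min\{2^d-2,\,6a_{d-2}\}\ge a_d$. The remaining case is Lemma~\ref{lem:critical}.
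\end{proof}

\subsection{Orthogonal sums}

A configuration with several components may have extra symmetries that permute them. These are outweighed by the ways in which the values on different components can interleave.

\begin{lemma}\label{lem:sums}
If a configuration $P$ of rank $r$ has no blocks, then $\nu(P)\ge a_r$.
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=1$ is trivial, and by Proposition~\ref{prop:indecomposable} we may assume that $P$ is decomposable. Let $P''$ be a component of the least rank $e$. Let $P'$, of rank $s=r-e\ge e$, be the union of the other components, and let $t$ be their number. If $m\le t+1$ components of $P$ are congruent to $P''$, then $|\Gamma(P)|=m|\Gamma(P')||\Gamma(P'')|$.

Fix cells $D'$ of $P'$ and $D''$ of $P''$, and generic points $x'\in D'$ and $x''\in D''$. The path $x'+ux''$, $u>0$, enters a new cell of $P$ at each ratio
\[
u=\langle p,x'\rangle/\langle q,x''\rangle,\qquad p\in P',\quad q\in P'',
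\]
with positive numerator and denominator. By genericity, the ratios of $(p,q)$ and $(\tilde p,\tilde q)$ can agree only if $p,\tilde p$ are parallel and $q,\tilde q$ are parallel. A component of rank $f\ge2$ has at least $f+1$ axes, and a component of rank one has points of at least two lengths, since it is not a block. So each component of $P'$ supplies at least $\tau$ ratios of its own, where $\tau=(e+1)^2$ if $e\ge2$ and $\tau=3$ if $e=1$. Thus $D'\times D''$ contains at least $1+t\tau$ cells, and
\begin{equation}\label{eq:sum}
\nu(P)\ge\frac{1+t\tau}{m}\,\nu(P')\nu(P'')\ge\frac{1+t\tau}{m}\,a_sa_e .
\end{equation}
We compare this with Lemma~\ref{lem:numbers}. If $e\ge3$, the fraction is at least $17/2$, which suffices.

If $e=2$, the fraction exceeds $6$, which suffices, unless $P$ consists of two congruent components of rank two. In that case \eqref{eq:sum} gives $\nu(P)\ge5$, and we need $a_4=6$. As $\nu(P)$ is an integer, it is enough to find one product $D'\times D''$ with more than ten cells. Choose each of $D'$ and $D''$ to have a boundary ray orthogonal to an axis of its component. On each of them the ratio of the greatest positive value to the least is unbounded. Hence $D'\times D''$ contains a cell in which the positive values of $P''$ all lie strictly between the least and the greatest positive values of $P'$. It also contains a cell with the roles reversed. Our path meets at least ten cells and cannot meet both of these, so there are at least eleven.

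If $e=1$, the fraction exceeds $3$, which suffices, unless all components are congruent and of rank one. In that case repeated use of the first inequality in \eqref{eq:sum} gives $\nu(P)\ge\prod_{j=1}^r(3-2/j)$. For $r=2,3,4,5$ the product is $2$, $14/3$, $35/3$ and $91/3$, which exceeds $a_r$ in each case. For $r=6$ it is $728/9>2^6$, and all later factors exceed two.
\end{proof}

It remains to put the blocks back.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\sum_bk_b$. Let $P_0$ be the union of the components of $P_L$ that are not blocks, and let it contain $N$ distinct pairs $\pm p$. If $r=0$, we put $N=0$ and $\kappa(P_0)=|\Gamma(P_0)|=1$. The signs and absolute values on the blocks can be chosen freely, and two blocks are congruent exactly when they have the same size. Hence
\[
\kappa(P_L)=2^k\,\frac{(N+k)!}{N!}\,\kappa(P_0),\qquad|\Gamma(P_L)|=2^k\,|\Gamma(P_0)|\prod_bk_b!\,,
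\]
and by Lemma~\ref{lem:dictionary}
\begin{equation}\label{eq:blocks}
\nu(\orbit(L))=\frac{(N+k)!}{N!\,\prod_bk_b!}\,\nu(P_0).
\end{equation}
This settles the case $r=0$. If $r\ge1$, then $N\ge r+1$, since otherwise the pairs of $P_0$ would be linearly independent and each would be a block. Now \eqref{eq:main} follows from \eqref{eq:blocks} and Lemma~\ref{lem:sums}.

For equality take $Z_r$ if $r\ge2$, and the line spanned by $(2,1)$ if $r=1$. Add the prescribed blocks on new coordinates, and pad with zeros. Then $N=r+1$, and $\nu(P_0)=a_r$ by Lemma~\ref{lem:zerosum} for $r\ge2$ and trivially for $r=1$.
\end{proof}

For $bd\le n$ let $C_{d,b}$ be the set of $x\in\R^n$ such that $\widecheck x$ consists of $d$ nonnegative numbers, each repeated $b$ times, followed by zeros. This is the orbit of a $d$-dimensional subspace with $d$ blocks of size $b$, and $C_{s,1}=C_s$.

\begin{corollary}\label{cor:gap}
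Let $L$ be a subspace of dimension $d\ge4$. Either $\orbit(L)=C_{d,b}$ for some $b$ and $\nu(\orbit(L))=1$, or $\nu(\orbit(L))\ge d$. The value $d$ is attained by the hyperplane $x_1=x_2$ in $\R^{d+1}$.
\end{corollary}
\begin{proof}
If $r=0$ and two block sizes occur, the multinomial coefficient in Theorem~\ref{thm:main} is at least $d$. It equals $d$ for $k_1=d-1$ and $k_2=1$. If $1\le r<d$, the bound \eqref{eq:main} is at least $d+1$. If $r=d$, it is $a_d\ge2^{d-2}\ge d$.
\end{proof}

\section{Symmetric algebraic sets}\label{sec:algebraic}

Any convex subset of $\fcham$ generates an invariant set, so some restriction is needed before one can ask which constraints become convex after sorting. We consider real algebraic sets, that is, sets defined by polynomial equations, as $C_s$ is.

\begin{theorem}\label{thm:algebraic}
Let $C\subset\R^n$ be a nonempty real algebraic set invariant under signed permutations. Then $C\cap\fcham$ is convex if and only if $C$ is one of the following:
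\begin{itemize}
\item[(i)] the orbit of a point;
\item[(ii)] the orbit of a line through the origin;
\item[(iii)] for some $m\ge3$ and $b\ge1$, the orbit of the plane of vectors with coordinates
\[
u\cos(\pi j/m)+v\sin(\pi j/m),\qquad j=1,\dots,m,
\]
each repeated $b$ times and followed by zeros, where $(u,v)$ ranges over $\R^2$;
\item[(iv)] one of the sets $C_{d,b}$.
\end{itemize}
In particular, only {\rm(iv)} occurs in dimension three or more.
\end{theorem}
\begin{proof}
Suppose that $C\cap\fcham$ is convex, and let $L$ be its affine hull. A polynomial that vanishes on a convex set vanishes on its affine hull. Hence $L\subset C$ and $C=\orbit(L)$. If $L$ is a point, we have (i). Otherwise we claim that $0\in L$.

Let $v$ be the point of $L$ nearest to the origin. Since $\widecheck v\in L$ has the same norm, $v=\widecheck v$. For any $y\in L$ we have $\widecheck y\in L$, and so $\langle\widecheck y,v\rangle=\|v\|^2=\langle y,v\rangle$. Equality in the rearrangement inequality means that one element $g\in G$ sorts both vectors \cite[Corollary~1]{ER}, that is, $gy=\widecheck y$ and $gv=v$. Assume that $v_1>0$ and let $J=\{j\mid v_j=v_1\}$. The map $g$ permutes the coordinates in $J$ without changing their signs. Hence
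\[
y_j\ge0\quad(j\in J),\qquad\|y\|_\infty=\max_{j\in J}y_j .
\]
A nonnegative affine function on $L$ is constant, so $\|y\|_\infty=v_1$ on all of $L$. This is impossible because $L$ is unbounded. Thus $v=0$.

Now apply Theorem~\ref{thm:main} with $\nu(C)=1$. If $r=0$, all blocks have the same size and we have (iv). If $r\ge1$, then $r=d$ and $a_d=1$, so $d\le2$. The case $d=1$ is (ii). Let $d=2$, and let $P_L$ have $2m$ distinct points. Ungar's theorem \cite{Ungar} states that $2m$ noncollinear points in the plane determine at least $2m$ directions, so $\kappa(P_L)\ge4m$. The stabiliser of a point has order at most two, so $|\Gamma(P_L)|\le4m$. Equality must hold, which means that $\Gamma(P_L)$ is transitive on the points and each point lies on a mirror. Thus $P_L$ is a regular $2m$-gon with constant multiplicity, and $m\ge3$ since there are no blocks. This is (iii).

Conversely, $C\cap\fcham$ is a point in case (i), and a ray in case (ii). In case (iii) the regular $2m$-gon determines exactly $2m$ directions and has $4m$ symmetries, so $\nu(C)=1$. Case (iv) is covered by Theorem~\ref{thm:main}.
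\end{proof}

\begin{remark}
Let $M$ be a real algebraic set of $n\times n$ matrices that is invariant under multiplication by orthogonal matrices on either side. Its diagonal matrices form an invariant algebraic set $C$, and $C\cap\fcham$ is the set of ordered singular value vectors of $M$. If this set is convex and has dimension $d\ge3$, then by Theorem~\ref{thm:algebraic} there is a $b$ such that $M$ consists of the matrices of rank at most $bd$ whose nonzero singular values have multiplicities divisible by $b$.
\end{remark}

\section{Projections onto symmetric constraints}\label{sec:projections}

We can now say what becomes of the projection formula of \cite[Lemma~11]{ER} when $C_s$ is replaced by the orbit of another subspace. The last part of the next statement is an application of the midpoint argument of Lubin, Vielma and Zadik \cite{LubinVielmaZadik}.

\begin{proposition}\label{prop:projection}
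Let $C=\orbit(L)$ for a nonzero subspace $L$, and let $\nu=\nu(C)$.
\begin{itemize}
\item[(i)] There are closed convex sets $K_1,\dots,K_\nu\subset C$ such that for every $x\in\fcham$ and every nonempty invariant closed convex set $B$, one of the projections $\Proj_{K_j\cap B}(x)$ is a nearest point of $C\cap B$ to $x$.
\item[(ii)] No shorter list of closed convex subsets of $C$ has this property, even for $B=\R^n$.
\item[(iii)] If $C\cap\fcham=\{x\mid\exists\,y\in\R^l,\ z\in\mathbb Z^m:\ (x,y,z)\in K\}$ for some convex set $K$, then $m\ge\log_2\nu$.
\end{itemize}
\end{proposition}
\begin{proof}
For (i) take the cones of Lemma~\ref{lem:dictionary}. Each of them meets $B$ at the origin, and by \cite[Theorem~2(i)]{ER} the invariant set $C\cap B$ has a nearest point to $x$ inside $\fcham$. For (ii), every $x\in C\cap\fcham$ is its own unique nearest point, so the list must cover $C\cap\fcham$. For (iii), lift the $\nu$ points of Lemma~\ref{lem:dictionary} to points of $K$ with integer $z$. If $2^m<\nu$, two of the vectors $z$ agree modulo two. The midpoint of the two lifts then shows that the midpoint of the two points lies in $C$, a contradiction.
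\end{proof}

As an example, let $3\le s\le n$ and consider the $s$-sparse vectors whose entries sum to zero after a suitable change of signs. This single extra equation raises the length of the list from one to $2^{s-1}-\binom s{\lfloor s/2\rfloor}$. By Theorem~\ref{thm:main}, no subspace of dimension $s-1$ without blocks does better.

Proposition~\ref{prop:projection} concerns lists of convex sets that are fixed in advance, as in \cite{ER}, and mixed-integer convex formulations. It is not a lower bound on the running time of algorithms that choose their subproblems adaptively. Our proofs also rely on the central symmetry of $P_L$, which comes from the sign changes in $G$. We do not know the corresponding minimum for the group of coordinate permutations alone.

\end{document}
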